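# EXACT TAIL BOUNDS FOR SUMS OF BOUNDED RANDOM VARIABLES AT REAL THRESHOLDS, FROM CONSTANT TO SMALL LINEAR DEVIATIONS

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $S$ be a sum of $n$ independent random variables with values in $[0,1]$, and let $ES=n\mu$. The least upper bound of $\Pr\{S-ES\ge nt\}$ is determined for every real $t$ with $d_0/n\le t\le t_0$, provided that $\delta\le\mu\le1-\delta$. The positive constants $d_0$ and $t_0$ depend only on $\delta$ and are not computed. The bound is the largest of three binomial tails. Two of them come from identically distributed two-point summands, and in the third one summand is constant. The least upper bound is also found, in the same range, for summands with a common mean.

## 1. Introduction

Throughout, $X_1,\dots,X_n$ are independent, $0\le X_i\le1$, and

$$S=X_1+\dots+X_n,\qquad \mu_i=EX_i,\qquad \mu=ES/n,\qquad s=n(\mu+t).\tag{1.1}$$

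We write $T(n,p,k)$ for the probability of at least $k$ successes in $n$ independent trials with success probability $p$.

Theorem 1 of Hoeffding [7] states that, for $0<t<1-\mu$,

$$\Pr\{S\ge s\}\le A=\left\{\Big(\frac{\mu}{\mu+t}\Big)^{\mu+t}\Big(\frac{1-\mu}{1-\mu-t}\Big)^{1-\mu-t}\right\}^n.\tag{1.2}$$

Hoeffding pointed out that this is optimal for the method of exponential moments but not for the probability. Talagrand [12] supplied a missing factor, of order $1/(t\sqrt n)$ for moderate deviations. Bentkus [1] proved

$$\Pr\{S\ge s\}\le e\,T^\circ(n,\mu,s),\tag{1.3}$$

where $T^\circ$ is the log-linear interpolation of $T$ between integers. Pinelis [10] refined bounds of this type. These inequalities have a wider range of validity than ours, but in general they are not attained.

Exact results are known for related problems. If the $X_i$ are indicators and $s\ge n\mu+1$, the binomial distribution is extremal (Hoeffding [6]). For nonnegative summands without an upper bound, Vlassis and Thomas [13] proved the validity of Gaffke's test, Feige's conjecture was settled (see [9]), and Ling [8] proved the conjecture of Samuels [11]. Some of Samuels's extremal summands are constants, as will also happen here. Those recent results are not used below.

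We replace (1.2) by the least upper bound in the range given in the summary. The main difficulty is that $s$ need not be an integer. An extremal sum needs an atom at $s$, and it must give up some variance to obtain one.

The proof has two parts. First, exponential tilting and the lattice correction of Esseen [3] show that a competitive sum is close to a lattice variable. Second, such a sum is rounded to an exact lattice variable, and every error of the rounding is shown to be smaller than the gain. The same general plan, including a loss term for the noise given the number of upper values, appears in the work of He and Cheng [5] on the Berry–Esseen constant. The equalization of success probabilities is a quantitative form of the argument in [6]. Section 2 contains the results and section 3 the proofs.

We shall use the following standard facts.

**(a)** A distribution on $[0,1]$ is a mixture of distributions on $[0,1]$ that have the same mean and at most two values.

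**(b)** If a sum of independent variables in $[0,1]$ has variance $\sigma^2>0$, its distribution function is within $C/\sigma$ of the normal one with the same mean and variance (Berry–Esseen).

**(c)** Let $L$ be a sum of independent indicators with variance $\sigma^2>0$, and let $m_j=\Pr\{L=j\}$. Then $m_j\le C/\sigma$. If $\sigma\to\infty$ and $j-EL=o(\sigma)$, then $m_j\sim(2\pi\sigma^2)^{-1/2}$. If $EL$ is an integer, it is a mode of $L$ (Darroch [2]). Newton's inequalities [4] give $m_{j-1}^2-m_{j-2}m_j\ge m_{j-1}^2/j$.

## 2. Least upper bounds for sums with given mean

Let $f=s-\lfloor s\rfloor$, and define

$$Q_1(n,\mu,s)=T\Big(n,\ \mu\frac{\lceil s\rceil}{s},\ \lceil s\rceil\Big),\tag{2.1}$$

$$Q_2(n,\mu,s)=T\Big(n,\ 1-(1-\mu)\frac{n-\lfloor s\rfloor}{n-s},\ \lfloor s\rfloor\Big),\tag{2.2}$$

$$Q_3(n,\mu,s)=T\Big(n-1,\ \frac{n\mu-f}{n-1},\ \lfloor s\rfloor\Big).\tag{2.3}$$

In the range considered below, each of these is the value of $\Pr\{S\ge s\}$ for a sum with $ES=n\mu$:

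- For $Q_1$, the $X_i$ are identically distributed on $\{0,\ s/\lceil s\rceil\}$.
- For $Q_2$, they are identically distributed on $\{f/(n-\lfloor s\rfloor),\ 1\}$.
- For $Q_3$, one of them is the constant $f$ and the others are identically distributed indicators.

**Theorem 1.** *For every $\delta\in(0,\frac12]$ there are $d_0,t_0>0$ with the following property. If $X_1,\dots,X_n$ are independent, $0\le X_i\le1$, and*

$$\delta\le\mu\le1-\delta,\qquad d_0/n\le t\le t_0,\tag{2.4}$$

*then*

$$\Pr\{S-ES\ge nt\}\le\max(Q_1,Q_2,Q_3).\tag{2.5}$$

*Equality is attained for every $n,\mu,t$ satisfying (2.4).*

The hypotheses on the summands are those of (1.2). Hence in the range (2.4) no bound that depends only on $n,\mu,t$ can be smaller. If $s$ is an integer, the right side of (2.5) is $T(n,\mu,s)$.

As $t\to0$ and $nt\to\infty$, the right side of (2.5) is asymptotic to $T(n,\mu,\lceil s\rceil)$, by Lemma 2 below. Thus (1.3) is asymptotically $e$ times the exact value. If also $nt^2\to\infty$, then (1.2) is asymptotically $t\{2\pi n/(\mu(1-\mu))\}^{1/2}$ times the exact value. Other common ranges, and the lower tail, are covered by linear changes of variable.

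If all summands have mean $\mu$, the constant $f$ is in general not admissible. Several summands equal to $\mu$ may then take its place.

**Theorem 2.** *For every $\delta\in(0,\frac12]$ there are $d_0,t_0>0$ such that, under (2.4), the maximum of $\Pr\{S-ES\ge nt\}$ over independent $X_i\in[0,1]$ with $EX_1=\dots=EX_n=\mu$ is*

$$\max_{0\le j\le1/(\mu(1-\mu))}\ \max\{Q_1(n-j,\mu,s-j\mu),\ Q_2(n-j,\mu,s-j\mu)\}.\tag{2.6}$$

Here $j$ is an integer. The term with index $j$ is attained when $j$ summands equal $\mu$ and the others have a common two-point distribution.

The next theorem shows that all three terms in (2.5) are needed.

**Theorem 3.** *For $\delta\in(0,\frac12]$ and $\varepsilon>0$ there are $d_0,t_0>0$ such that, under (2.4), the strictly largest of $Q_1,Q_2,Q_3$ is*

- *$Q_2$ if $0<f\le\frac\mu2-\varepsilon$,*
- *$Q_3$ if $\frac\mu2+\varepsilon\le f\le\frac{1+\mu}2-\varepsilon$,*
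- *$Q_1$ if $f\ge\frac{1+\mu}2+\varepsilon$.*

Neither restriction on $t$ can be dropped from Theorem 1. Suppose first that $nt<\frac12$ is fixed and $n\to\infty$. Then each $Q_i$ tends to $\frac12$, whereas one indicator with mean $1-nt$, together with constants, gives probability $1-nt$.

Next let $\mu=\frac14$ and $s=n-\frac12$. Then $Q_1\sim e^{1/2}\mu^n$, $Q_3\sim4e^{-1}\mu^n$, and (2.2) corresponds to no distribution. But $n-1$ indicators and one variable on $\{0,\frac12\}$, all with mean $\mu$, give probability $2\mu^n$.

The least upper bound outside the range (2.4) is not determined here.

## 3. Proofs of the results of section 2

Put

$$d=nt,\qquad V=n\mu(1-\mu),\qquad h=d/V,\qquad a=A/\sqrt{2\pi V}.$$

If one of the theorems were false, there would be a sequence of counterexamples with $d\to\infty$, $t\to0$ and $\mu$ convergent in $[\delta,1-\delta]$. All limits refer to such a sequence, so that

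$$h\to0,\qquad nh\to\infty.$$

We pass to subsequences freely, and inequalities are asserted for all sufficiently late terms. An estimate proved for every sequence is automatically uniform in auxiliary indices. The letters $c,C$ denote positive constants, and $C_\delta$ denotes constants that depend only on $\delta$.

### 3a. Sums of indicators

**Lemma 1.** *Let $L$ be a sum of independent indicators and $k$ an integer, with $\operatorname{var}L\sim V$ and $k-EL\sim d$. Then*

$$\frac{\Pr\{L=k-1\}}{\Pr\{L=k\}}=1+h+o(h),\qquad \Pr\{L=k\}\sim\frac{\min_zEe^{z(L-k)}}{\sqrt{2\pi V}},\tag{3.1}$$

*and the minimum is attained at some $z\sim h$.*

*Proof.* Tilting by $e^{zL}$ changes the variance of each indicator by a factor between $e^{-|z|}$ and $e^{|z|}$. So the parameters $z_{k-1}$ and $z_k$ that give $L$ the means $k-1$ and $k$ are both asymptotic to $h$. By the statement on modes in (c), the ratio in (3.1) lies between $e^{z_{k-1}}$ and $e^{z_k}$. The local limit theorem in (c), applied under the tilt $z_k$, gives the second relation. ∎

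We parametrize binomial tails by

$$\beta(k,l,\tau)=T\Big(k+l,\ \frac{k-\tau}{k+l},\ k\Big).$$

Thus $\tau$ is the excess of the threshold over the mean, and $\beta$ decreases in $\tau$.

**Lemma 2.** *Let $k\sim n\mu$, $l\sim n(1-\mu)$ and $\tau\sim d$. Let $a'$ be the probability of exactly $k$ successes in the distribution defining $\beta(k,l,\tau)$. For bounded integers $i,j$ and bounded real $\xi$,*

$$\beta(k+i,l+j,\tau+\xi)-\beta(k,l,\tau)=a'\Big\{\frac h2\big[(1-\mu)^2i+\mu^2j\big]-\xi+o\big(h|i|+h|j|+|\xi|\big)\Big\}.\tag{3.2}$$

*Proof.* Let $N=k+l$, $p=(k-\tau)/N$, $q=1-p$, and $g_m(u)=\binom Nmu^m(1-u)^{N-m}$. For $m\in\{k-1,k\}$ and $u-p=O(1/n)$,

$$(\ln g_m)'(u)=\frac{m-Nu}{u(1-u)}\sim nh,\qquad g_m(u)\sim a'.$$

Also $\partial_uT(N+1,u,m+1)=(N+1)g_m(u)$. Therefore

$$\beta(k+1,l,\tau)-\beta(k,l,\tau)=(N+1)\int_p^{p+q/(N+1)}g_k(u)\,du-q\,g_k(p)\sim\tfrac12a'hq^2,$$

$$\beta(k,l+1,\tau)-\beta(k,l,\tau)=p\,g_{k-1}(p)-(N+1)\int_{p-p/(N+1)}^pg_{k-1}(u)\,du\sim\tfrac12a'hp^2.$$

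Finally $\partial_\tau\beta=-a'k/(Np)\sim-a'$. Bounded changes of $k,l,\tau$ multiply $a'$ by $1+o(1)$, so these steps can be added. ∎

In particular, $\beta$ increases in $k$ and in $l$ in the range of Lemma 2. For an integer $N\sim n$ and a real $s'\sim n\mu$, put

$$\tau_k=d\max\Big(\frac k{s'},\frac{N-k}{N-s'}\Big),\qquad Q(N,s')=\max_{k\in\{\lfloor s'\rfloor,\lceil s'\rceil\}}\beta(k,N-k,\tau_k).$$

The two terms of $Q(N,s')$ are $Q_1$ and $Q_2$ evaluated at $(N,(s'-d)/N,s')$. We claim that

$$\beta(k,N-k,\tau_k)\le Q(N,s')\qquad\text{whenever }k\sim n\mu.\tag{3.3}$$

If $k\ge s'$, the step from $k$ to $k+1$ raises $\tau_k$ by $d/s'\sim h(1-\mu)$. If $k\le s'$, the step from $k$ to $k-1$ raises it by $d/(N-s')\sim h\mu$. In both cases (3.2) shows that the left side of (3.3) changes by $-(\frac12+o(1))a'h$. This proves the claim.

### 3b. The variance of a competitive sum

By (a) we may assume that $X_i=\alpha_i+v_iB_i$, where $0\le\alpha_i\le\alpha_i+v_i\le1$ and the $B_i$ are independent indicators with means $p_i$. If $X_i$ is constant, take $v_i=0$ and $p_i=\mu_i$. Write $q_i=1-p_i$ and

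$$\Delta=V-\operatorname{var}S=\sum EX_i(1-X_i)+\sum(\mu_i-\mu)^2.$$

We have $|p_i-\mu_i|\le1-v_i$ and

$$EX_i(1-X_i)\ge\max\{\alpha_i(1-\mu_i),\ (1-\alpha_i-v_i)\mu_i\}.$$

At most $4\Delta/\delta^2$ indices satisfy $|\mu_i-\mu|>\delta/2$. Hence

$$\sum(1-v_i)+\sum(p_i-\mu)^2\le C_\delta\Delta.\tag{3.4}$$

Let $S^*$ be binomial with parameters $n,\mu$. For complex $|z|\le1$ put

$$D(z)=\ln Ee^{zS^*}-\sum\ln Ee^{zX_i}.$$

The individual moment generating functions have real part at least $e^{-1}\cos1$ there. The error of linear interpolation gives

$$|Ee^{zX_i}-(1-\mu_i+\mu_ie^z)|\le C\,EX_i(1-X_i).$$

Together with Taylor's formula in $\mu_i-\mu$, this yields $|D(z)|\le C\Delta$. Since $D(0)=D'(0)=0$ and $D''(0)=\Delta$, Cauchy's estimates give, for $|z|\le\frac12$,

$$D(z)=\tfrac12\Delta z^2(1+O(|z|)),\qquad D'(z)=\Delta z(1+O(|z|)),\qquad D''(z)=\Delta(1+O(|z|)).\tag{3.5}$$

Let $\theta\sim h$ be the tilt that gives $S^*$ the mean $s$, and let $V^*\sim V$ be its tilted variance. Then $A=Ee^{\theta(S^*-s)}$. Let $\tilde P$ and $\tilde E$ refer to the tilt of $X_1,\dots,X_n$ by $e^{\theta S}$, so that

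$$EY=Ae^{-D(\theta)}\tilde E\big[Ye^{-\theta(S-s)}\big]\tag{3.6}$$

for every function $Y$ of the $X_i$. Under $\tilde P$, the variable $S-s$ has mean $-D'(\theta)$ and variance $V^*-D''(\theta)$. Put $y_i=\tilde EB_i$ and $w_i=y_i(1-y_i)$. Then $w_i=(1+O(h))p_iq_i$ and $y_i-p_i=O(hw_i)$.

**Lemma 3.** *If $\Pr\{S\ge s\}\ge\Pr\{S^*\ge s\}$, then $\Delta=O(1/h)$.*

*Proof.* Let $x=d/\sqrt V$ and $\sigma^2=\operatorname{var}S$. Let $\bar\Phi$ be the standard normal tail.

Suppose that $x$ is bounded. Then $\Pr\{S^*\ge s\}\ge c$, and Chebyshev's inequality gives $x\le d/\sigma\le C$. By (b),

$$c\,(d/\sigma-x)\le\bar\Phi(x)-\bar\Phi(d/\sigma)\le C/\sigma.$$

Thus $1-\sigma/\sqrt V\le C/d$, and $\Delta=O(V/d)=O(1/h)$.

Suppose that $x\to\infty$. Let $\varphi^*$ be the normal density with mean $0$ and variance $V^*$, and put

$$G=\int_0^\infty e^{-\theta u}\varphi^*(u)\,du\sim\frac1{x\sqrt{2\pi}}.$$

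By (b) under the tilt,

$$\Pr\{S^*\ge s\}=A\big(G+O(n^{-1/2})\big)=AG(1+O(h)).$$

Since $\Pr\{S\ge s\}\le Ae^{-D(\theta)}$, we get $D(\theta)=O(\ln x)$. By (3.5), $\Delta=O(nx^{-2}\ln x)=o(n)$.

Under $\tilde P$ the mean of $S-s$ is nonpositive and its variance lies in $[V^*-2\Delta,V^*]$. The corresponding normal density is therefore at most $(1+O(\Delta/n))\varphi^*$ on $[0,\infty)$. Now (3.6) and (b) give

$$e^{D(\theta)}\le1+O(\Delta/n+h).$$

Here $D(\theta)\sim h^2\Delta/2$ and $1/n=o(h^2)$, so again $\Delta=O(1/h)$. ∎

### 3c. A competitive sum is close to a lattice variable

Define the measure $\nu_n=\sqrt{2\pi V}\,\tilde P\{S-s\in\cdot\,\}$.

**Lemma 4.** *Suppose that $\Pr\{S\ge s\}\ge Q_1$. Then, along a subsequence, $h\Delta\to0$ and $\nu_n$ converges vaguely to counting measure on $\mathbb Z$. Moreover, for some $b_0\to1$,*

$$\sum w_i\operatorname{dist}(v_i,b_0\mathbb Z)^2\to0.\tag{3.7}$$

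*Proof.* Since $Q_1\ge\Pr\{S^*\ge s\}$, Lemma 3 gives $\Delta=O(1/h)=o(n)$. The first three steps use only this bound.

*Step 1: the limit of $\nu_n$.* Let $\chi(u)=\tilde Ee^{iu(S-s)}$. Then

$$|\chi(u)|\le e^{-\Psi(u)},\qquad\Psi(u)=\sum w_i(1-\cos v_iu).$$

By (3.4), $\Psi''(u)/V\to\cos u$ uniformly on compact sets. Hence $\Psi(u)\ge cnu^2$ on every compact set that avoids $2\pi\mathbb Z\setminus\{0\}$. The central limit theorem gives $\chi(u/\sqrt V)\to e^{-u^2/2}$.

For a Schwartz function $\psi$ write $\hat\psi(u)=\int\psi(x)e^{-iux}dx$. Then

$$\int\psi\,d\nu_n=\sqrt{V/2\pi}\int\hat\psi(u)\chi(u)\,du.\tag{3.8}$$

This tends to $\int\psi\,dx$ if $\hat\psi$ has compact support avoiding $2\pi\mathbb Z\setminus\{0\}$.

Fix an even Schwartz probability density $K$ with $K(0)>0$ and with $\hat K$ supported in $[-\frac14,\frac14]$. Applied to translates of $K$, (3.8) shows that the $\nu_n$-masses of unit intervals are uniformly bounded. So we may assume that $\nu_n\to\nu$ vaguely.

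The Fourier transform of $\nu$ is supported on $2\pi\mathbb Z$. If $\hat\psi$ has compact support, $\psi*\nu$ is a bounded function with finite spectrum in $2\pi\mathbb Z$, and so is a trigonometric polynomial of period 1. Thus $\nu$ has period 1. Since $K*\nu=1$, we have $\nu[0,1)=1$.

*Step 2: the smoothed tail.* Let $g(x)=e^{-\theta x}1_{[0,\infty)}(x)$ and $z=\theta+iu$. Put

$$F=Ae^{-D(\theta)}\tilde E(g*K)(S-s)=\frac1{2\pi}\int\frac{\hat K(u)}zEe^{z(S-s)}\,du.$$

Let $F^*$ be the same quantity for $S^*$. With $H_\lambda(u)=e^{-\lambda D(z)}Ee^{z(S^*-s)}$,

$$F-F^*=-\frac1{2\pi}\int_0^1\!\!\int\hat K(u)\frac{D(z)}zH_\lambda(u)\,du\,d\lambda.$$

We have $H_\lambda(0)\sim A$. The modulus of $H_\lambda(u)/H_\lambda(0)$ is a geometric mean of the moduli of two tilted characteristic functions, so it is at most $e^{-cnu^2}$. Since $D'(\theta)=O(1)$, Taylor's formula for its logarithm gives

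$$H_\lambda(u)/H_\lambda(0)=e^{-\sigma_\lambda^2u^2/2}+O\big((|u|+n|u|^3)e^{-cnu^2}\big),\qquad\sigma_\lambda^2\sim V.$$

By (3.5), $D(z)/z=\frac12\Delta\{\theta+iu+O(h^2+u^2)\}$. The term $\theta$ contributes $-(\frac12+o(1))ah\Delta$ to $F-F^*$. The term $iu$ integrates to zero against the even function $\hat K(u)e^{-\sigma_\lambda^2u^2/2}$. All remaining terms contribute $O(a\Delta(h^2+1/n))=o(ah\Delta)$. Hence

$$F=F^*-\tfrac12ah\Delta+o(a).\tag{3.9}$$

*Step 3: the lattice term.* Let $\omega=1_{[0,\infty)}-1_{[0,\infty)}*K$. The function $g_0=g-1_{[0,\infty)}$ is continuous, and $g_0''$ is a measure of total variation $2\theta$. Since $K$ is even, $g_0-g_0*K$ is the convolution of $g_0''$ with the rapidly decreasing function $x_+-x_+*K$. Therefore

$$\int(g-g*K)\,d\nu_n=\int\omega\,d\nu_n+O(\theta).$$

By (3.6) and (3.9),

$$\Pr\{S\ge s\}=F^*+a\Big\{\int\omega\,d\nu_n-\tfrac12h\Delta+o(1)\Big\}.\tag{3.10}$$

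The function $\omega$ decreases rapidly and is upper semicontinuous. Its only discontinuity is a unit jump at 0. Its periodization has mean zero, and by Poisson's formula its derivative on $(0,1)$ is $-\sum_jK(x+j)=-1$. So the periodization equals $\frac12-x$ on $[0,1)$, and

$$\limsup\int\omega\,d\nu_n\le\int\omega\,d\nu=\int_{[0,1)}(\tfrac12-x)\,d\nu\le\tfrac12.\tag{3.11}$$

The last inequality is an equality only if $\nu$ is counting measure on $\mathbb Z$.

*Step 4: comparison with $Q_1$.* The sum attaining $Q_1$ has $\Delta\le1$, and its measure $\nu_n$ is carried by $(s/\lceil s\rceil)\mathbb Z$. That measure tends to counting measure and has no mass in $(-\frac12,0)$, so its integral of $\omega$ tends to $\frac12$. Thus (3.10) gives

$$Q_1=F^*+a(\tfrac12+o(1)).$$

For the sum in the lemma, (3.10) and (3.11) now force $h\Delta\to0$ and force $\nu$ to be counting measure.

Let $U=[2\pi-\varepsilon,2\pi+\varepsilon]$ with $0<\varepsilon<1$, and let $u_*$ minimize $\Psi$ on $U$. On $U$,

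$$\Psi(u)\ge\Psi(u_*)+\tfrac12V(\cos\varepsilon-o(1))(u-u_*)^2.$$

In (3.8) take $0\le\hat\psi\le1$, supported in $U$, with $\hat\psi(2\pi)=1$. The left side tends to $\sum_j\psi(j)=1$. Hence

$$\liminf e^{-\Psi(u_*)}\ge\sqrt{\cos\varepsilon}.$$

Letting $\varepsilon\to0$ slowly, we obtain $u_*\to2\pi$ with $\Psi(u_*)\to0$. This is (3.7) with $b_0=2\pi/u_*$. ∎

### 3d. Rounding

**Lemma 5.** *Suppose that $\Pr\{S\ge s\}\ge Q_1$. Along a subsequence there is a set $J$ of $o(n)$ indices such that*

$$\Pr\{S\ge s\}\le Q(N,s'),\qquad N=n-|J|,\quad s'=s-\sum_{i\in J}\mu_i.\tag{3.12}$$

*Proof.* Fix $\eta\in(0,\frac14)$, to be chosen at the end in terms of $\delta$. Let $I=\{i:v_i\ge1-\eta\}$ and let $J$ be its complement. By (3.4), $|J|=o(n)$.

Let $b$ be the mean of the $v_i$, $i\in I$, with weights $w_i$. Then $1-\eta\le b\le1$ and $b\to1$. Put $\epsilon_i=v_i-b$ for $i\in I$ and $\epsilon_i=v_i$ for $i\in J$, and define

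$$M=\sum_IB_i,\qquad R=\sum_{i=1}^n\epsilon_i(B_i-y_i),\qquad\rho^2=\tilde ER^2=\sum_{i=1}^nw_i\epsilon_i^2.$$

For $i\in I$ we have $\operatorname{dist}(v_i,b_0\mathbb Z)=|v_i-b_0|$, and for $i\in J$ this distance is at least $\eta v_i/2$. Since $b$ minimizes the weighted sum of squares over $I$, (3.7) gives $\rho\to0$.

Choose an integer $k$ and a constant $r$ with $|r|\le\frac12$ such that

$$S-s=b(M-k)+Z,\qquad Z=R+r.\tag{3.13}$$

Taking $\tilde E$ gives $\tilde EM-k=O(1)$, so $\tilde P\{M=k\}\sim(2\pi V)^{-1/2}$ by (c). Since $ER=O(h\sqrt n\,\rho)=o(d)$, taking $E$ gives

$$\tau:=k-EM\sim d.$$

In particular $k\sim n\mu$, and Lemma 1 applies to $M$, also after two terms are deleted.

*Step 1: the tails of $R$.* Assume $\rho>0$; if $\rho=0$, then $R=0$ and the conclusions (3.15) below are immediate. Put $\gamma=1-\eta$ and $\Lambda=\gamma^{-1}\ln\rho^{-2}$. All $|\epsilon_i|\le\gamma$, so for $|\lambda|\le\Lambda+1$,

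$$\tilde Ee^{\lambda R}\le\exp\big(\rho^2e^{|\lambda|\gamma}/\gamma^2\big)\le C.$$

For all but $o(n)$ indices we have $w_i\ge c$, and for these $|\lambda\epsilon_i|\le C\Lambda\rho\to0$. After a further tilt by $e^{\lambda R}$, therefore, $M$ is still a sum of independent indicators with variance at least $cn$. By (c),

$$\tilde E\big[e^{(\Lambda+1)|R|};\,M=m\big]\le Cn^{-1/2}\qquad\text{for all }m.\tag{3.14}$$

Thus $R\to0$ in $\tilde P$-probability given $M=k$. It follows that $\nu$ has an atom at every limit point of $r$, and Lemma 4 gives $r\to0$.

Write $E_k$ for expectation under the original measure given $M=k$, and put $\bar Z=E_kZ$. By (3.6) and (3.14), $\Pr\{M=k\}\sim a$ and $\bar Z\to0$.

Let $\gamma'=1-\frac34\eta$, so that $e^{-\Lambda\gamma'}=\rho^{2\gamma'/\gamma}=o(\rho^2)$. If $|Z|>1-\eta/2$, then $|R|>\gamma'$. If $M=k-j$ with $j\ge1$ and $S\ge s$, then $R\ge j\gamma'$. Markov's inequality in (3.14), together with (3.6), gives

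$$E_k\big[Z^2;\,|Z|>1-\eta/2\big]=o(\rho^2),\qquad\Pr\{M<k,\ S\ge s\}=o(a\rho^2).\tag{3.15}$$

*Step 2: the loss caused by $R$.* For distinct $i,j\in I$ let $m_u=\Pr\{M-B_i-B_j=u\}$. The number $\Pr\{M=k\}$ is a convex combination of $m_{k-2},m_{k-1},m_k$. So Lemma 1 gives

$$\big|m_{k-1}/\Pr\{M=k\}-1\big|\le2h.\tag{3.16}$$

By Newton's inequality,

$$-\operatorname{cov}(B_i,B_j\mid M=k)=p_iq_ip_jq_j\,\frac{m_{k-1}^2-m_{k-2}m_k}{\Pr\{M=k\}^2}\ge\frac{c\,w_iw_j}n.$$

Given $M=k$, the variance of $\sum_Iv_iB_i$ is the sum over $i<j$ of the left side multiplied by $(v_i-v_j)^2$. It is therefore at least $c\sum_Iw_i\epsilon_i^2$. The variables in $J$ are independent of those in $I$, so $E_kZ^2\ge c\rho^2$. With (3.15) this gives $E_k|Z|\ge c\rho^2$. Of course also $E_k|Z|\ge|\bar Z|$.

For every real $Z$,

$$-1_{\{Z<0\}}\le Z-\tfrac\eta2|Z|+4Z^2\,1_{\{|Z|>1-\eta/2\}}.$$

By (3.13),

$$\Pr\{S\ge s\}\le\Pr\{M\ge k\}-\Pr\{M=k,\ Z<0\}+\Pr\{M<k,\ S\ge s\}.$$

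Combining these relations with (3.15), we obtain

$$\Pr\{S\ge s\}\le\Pr\{M\ge k\}+a\big\{\bar Z-c\eta(|\bar Z|+\rho^2)\big\}.\tag{3.17}$$

*Step 3: the gain from equalizing the $p_i$.* Let $\bar p$ be the mean of the $p_i$ over $I$, and put $\Gamma=\sum_I(p_i-\bar p)^2$. By (3.4) and Lemma 4, $\bar p-\mu\to0$ and $h\Gamma\to0$.

For $0\le\lambda\le1$ let $M_\lambda$ be a sum of independent indicators with means $\bar p+\lambda(p_i-\bar p)$, $i\in I$. For $z=O(h)$, the value of $\ln Ee^{zM_\lambda}$ varies with $\lambda$ by only $O(h^2\Gamma)$. Hence Lemma 1 gives $\Pr\{M_\lambda=k\}\sim a$.

Let $m^{ij}_u$ be the point probabilities of $M_\lambda$ with terms $i,j$ deleted. Differentiating and symmetrizing over pairs gives

$$\frac{\partial}{\partial\lambda}\Pr\{M_\lambda\ge k\}=-\frac\lambda N\sum_{i<j}(p_i-p_j)^2\big(m^{ij}_{k-2}-m^{ij}_{k-1}\big).$$

Each difference on the right is $(1+o(1))ah$ by Lemma 1. Therefore

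$$\Pr\{M\ge k\}=\beta(k,N-k,\tau)-(\tfrac12+o(1))\,ah\Gamma.\tag{3.18}$$

*Step 4: the cost of staying in $[0,1]$.* For $i\in I$ let $\hat p_i=E_kB_i$, so that $\sum_I\hat p_i=k$. We have

$$\hat p_i-\hat p_j=(p_i-p_j)\,m_{k-1}/\Pr\{M=k\}.$$

Summing squares over pairs and using (3.16), we get

$$\sum_I(\hat p_i-k/N)^2\le4\Gamma,\qquad\sum_I(\hat p_i-p_i-\tau/N)^2\le4h^2\Gamma.\tag{3.19}$$

The equation $E_kS=s+\bar Z$ reads $\sum_I(\alpha_i+v_i\hat p_i)=s'+\bar Z$. Since $0\le\alpha_i\le1-v_i$ and $ES=s-d$, it implies

$$\sum_Iv_i\hat p_i\le s'+\bar Z,\qquad\sum_Iv_i(1-\hat p_i)\le N-s'-\bar Z,\qquad\sum_Iv_i(\hat p_i-p_i)=d+\bar Z.$$

Let $\bar v\to1$ be the unweighted mean of the $v_i$ over $I$, and put $W=\{\Gamma\sum_I(v_i-\bar v)^2\}^{1/2}$. By (3.19) and Cauchy's inequality,

$$\bar vk\le s'+|\bar Z|+2W,\qquad\bar v(N-k)\le N-s'+|\bar Z|+2W,\qquad\bar v\tau\ge d+\bar Z-2hW.$$

Now $d/s'\sim h(1-\mu)$ and $d/(N-s')\sim h\mu$. Hence, with an absolute constant $C$,

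$$\tau_k\le\tau-\xi,\qquad\xi=\bar Z/\bar v-Ch(|\bar Z|+W).\tag{3.20}$$

To bound $W$, note that $w_i\ge1/C_\delta$ when $|p_i-\bar p|\le\delta/2$. At most $4\Gamma/\delta^2$ other indices belong to $I$, and for them $|\epsilon_i|\le\eta$. So

$$\sum_I(v_i-\bar v)^2\le\sum_I\epsilon_i^2\le C_\delta(\rho^2+\eta^2\Gamma),$$

and consequently

$$hW\le C_\delta h(\rho\sqrt\Gamma+\eta\Gamma)\le C_\delta\eta h\Gamma+o(\rho^2).\tag{3.21}$$

In particular $\xi\to0$. Apply Lemma 2 with $i=j=0$; here $a'=\Pr\{M_0=k\}\sim a$. With (3.20) it gives

$$\beta(k,N-k,\tau_k)\ge\beta(k,N-k,\tau)+(1+o(1))a\xi.$$

Combining this with (3.17), (3.18) and (3.21), we find

$$\frac{\beta(k,N-k,\tau_k)-\Pr\{S\ge s\}}a\ge c\eta(|\bar Z|+\rho^2)+(\tfrac12-C_\delta\eta)h\Gamma-o\big(|\bar Z|+\rho^2+h\Gamma\big).$$

Choose $\eta$ so that $C_\delta\eta\le\frac14$. The right side is then nonnegative, and (3.3) yields (3.12). ∎

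### 3e. Completion of the proofs

Attainment in Theorems 1 and 2 was shown in section 2. A sequence of counterexamples to either upper bound has $\Pr\{S\ge s\}>Q_1$, so Lemma 5 applies to it.

*Proof of Theorem 1.* Write $Q(N,s')=\beta(k,l,\tau)$ with $k+l=N\le n$. Since $s'\le s$ and $N-s'\le n-s$,

$$\tau\ge d\max\Big(1,\frac ks,\frac l{n-s}\Big).$$

We use the monotonicity of $\beta$ in its three arguments.

If $k\ge s$, raise $l$ to $n-k$ and lower $\tau$ to $dk/s$. The result is at most $Q(n,s)=\max(Q_1,Q_2)$ by (3.3).

If $l\ge n-s$, raise $k$ to $n-l$ and lower $\tau$ to $dl/(n-s)$. The same bound follows.

Otherwise $k\le\lfloor s\rfloor$ and $l\le n-1-\lfloor s\rfloor$, so

$$\beta(k,l,\tau)\le\beta(\lfloor s\rfloor,\ n-1-\lfloor s\rfloor,\ d)=Q_3.$$

In each case (3.12) gives (2.5), a contradiction. ∎

For the other two theorems, consider triples $(k,l,\tau)$ with $k-s$ and $l-n+s$ bounded and $\tau-d=O(h)$. Give such a triple the score

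$$(1-\mu)^2(k-s)+\mu^2(l-n+s)-2(\tau-d)/h.$$

By Lemma 2, if the score of one triple exceeds that of another by a positive constant, its value of $\beta$ is strictly larger. For bounded $j$, the two triples in $Q(n-j,s-j\mu)$ have scores

$$-j\mu(1-\mu)-|k-s+j\mu|+o(1).\tag{3.22}$$

*Proof of Theorem 2.* Here Lemma 5 gives $\Pr\{S\ge s\}\le Q(n-j,s-j\mu)$ with $j=|J|=o(n)$. It suffices to show that this bound is less than $Q(n,s)$ when $j>1/(\mu(1-\mu))$.

By (3.22), one triple in $Q(n,s)$ has score at least $-\frac12-o(1)$. If $j$ is bounded, both scores in (3.22) are at most $-1+o(1)$, and we are done.

If $j\to\infty$, fix an integer $j_1\ge2/(\delta(1-\delta))$. By monotonicity,

$$Q(n-j,s-j\mu)\le\beta\big(\lceil s-j_1\mu\rceil,\ \lceil n-s-j_1(1-\mu)\rceil,\ d\big).$$

The last triple has score at most $1-j_1\mu(1-\mu)\le-1$, which completes the proof. ∎

*Proof of Theorem 3.* For $f>0$ the scores of $Q_1,Q_2,Q_3$ are, up to $o(1)$,

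$$-(1-f),\qquad-f,\qquad-(1-\mu)^2f-\mu^2(1-f).$$

The first minus the third is $2(1-\mu)\big(f-\frac{1+\mu}2\big)$. The second minus the third is $2\mu\big(\frac\mu2-f\big)$. The three assertions follow. ∎

## REFERENCES

[1] Bentkus, V., "On Hoeffding's inequalities," *Annals of Probability*, 32 (2004), 1650–1673.

[2] Darroch, J. N., "On the distribution of the number of successes in independent trials," *Annals of Mathematical Statistics*, 35 (1964), 1317–1321.

[3] Esseen, C.-G., "Fourier analysis of distribution functions," *Acta Mathematica*, 77 (1945), 1–125.

[4] Hardy, G. H., Littlewood, J. E., and Pólya, G., *Inequalities*. Cambridge: University Press, 1952.

[5] He, H., and Cheng, G., "The Berry–Esseen constant conjecture is eventually true," arXiv:2609.06358 (2026).

[6] Hoeffding, W., "On the distribution of the number of successes in independent trials," *Annals of Mathematical Statistics*, 27 (1956), 713–721.

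[7] Hoeffding, W., "Probability inequalities for sums of bounded random variables," Institute of Statistics Mimeo Series No. 326 (1962); *Journal of the American Statistical Association*, 58 (1963), 13–30.

[8] Ling, Z., "On Samuels' conjecture," arXiv:2608.18392 (2026).

[9] Nie, Z., and Wei, J., "On Feige's conjecture," arXiv:2607.24528 (2026). See also Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P., and Zhou, Z., "Sharp small-deviation inequalities for sums of independent nonnegative random variables," arXiv:2607.23980 (2026).

[10] Pinelis, I., "Binomial upper bounds on generalized moments and tail probabilities of (super)martingales with differences bounded from above," arXiv:math/0512301 (2005).

[11] Samuels, S. M., "On a Chebyshev-type inequality for sums of independent random variables," *Annals of Mathematical Statistics*, 37 (1966), 248–259.

[12] Talagrand, M., "The missing factor in Hoeffding's inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 31 (1995), 689–702.

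[13] Vlassis, N., and Thomas, P. S., "An exact distribution-free test for means of nonnegative random variables," preprint (2026).
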